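# On the Condition Number of Indefinite Linear Systems with Fasano–Roma Preconditioners: Bounds of Optimal Order for $D=I_n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the preconditioners $M_h^\sharp(a,\delta,D)$ which Fasano and Roma build from $h$ steps of a Krylov subspace method, applied to a symmetric nonsingular system $Ax=b$. For $D=I_n$ their estimate reads $\kappa(M_h^\sharp A)\le\xi_h\kappa(A)$, where $\xi_h$ may grow exponentially with $h$. We consider any $m\ge2$ consecutive Lanczos steps in exact arithmetic, after the first step and before termination. We prove that at a computable one of them, for $a=0$, $D=I_n$ and an explicit $\delta$, the factor $\xi_h$ can be replaced by $7[1+\kappa(A)/(m-1)]$. Among the positive definite members of the class with $D=I_n$, this order is optimal in the worst case. If the MINRES residual is halved along the $m$ steps, the factor is smaller than 9. In both bounds $\kappa(A)$, as a multiplier, can be replaced by a deflated condition number. For the ratio of the extreme moduli of the eigenvalues, another explicit $\delta$ gives the factor 7 at one of any two such steps. At a single prescribed step, no bound depending only on $\kappa(A)$ exists.

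**Keywords:** Preconditioners, indefinite linear systems, condition number, Lanczos process, MINRES.

## 1 Introduction

This paper deals with the conditioning of the preconditioners $M_h^\sharp(a,\delta,D)$ introduced by Fasano and Roma [4, 5]. They are assembled while a Krylov subspace method runs on a symmetric, possibly indefinite, system. They can then be reused on nearby systems, as in truncated Newton methods. For $a=0$ and $D=I_n$ they are positive definite, and they move at least $h-2$ singular values to $1/\delta^2$.

The main result of [5] bounds the price of this clustering: for $D=I_n$, the condition number grows at most by a factor $\xi_h$. This factor is at least the product of the ratios between the largest Ritz value and each of the others, in modulus (see Remark 2.1). Hence the estimate allows an exponential deterioration, and it can never certify a gain.

The class and its variants were further analyzed in [6], in [7] for positive definite systems, and in [1], which addresses clustering and possible nonexpansion of the spectrum. Nonexpansion results are also known for the limited memory preconditioners [10, 9], a different family whose members need not be definite when $A$ is indefinite. For indefinite $A$, we know of no earlier bound on $\kappa(M_h^\sharp A)$ in terms of $\kappa(A)$ alone, nor of a matching lower bound.

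We leave the class unchanged, and we show how to choose $\delta$ and $h$ from the Lanczos coefficients. In the first three items below, $a=0$ and $D=I_n$.

- At any step $h\ge2$ where the class is defined, an explicit $\delta$ gives a factor which does not exceed $\xi_h$, however the parameters in $\xi_h$ are chosen (Proposition 3.2).
- Consider $m\ge2$ consecutive Lanczos steps $s,\dots,t$, with $s\ge2$, along which the MINRES residual is reduced by the factor $\tau$. At a computable one of them (Theorem 3.5)
$$\kappa(M_h^\sharp A)\le\frac{7\,\kappa_{s-1}(A)}{\sqrt{1-\tau^2}}\le7\left[1+\frac{\kappa(A)}{m-1}\right]\kappa_{s-1}(A),$$
where $\kappa_{s-1}(A)\le\kappa(A)$ is a deflated condition number.
- The experiments in [5] measure the ratio of the extreme moduli of the eigenvalues. With another explicit $\delta$, this ratio is less than $7\kappa(A)$ at one of the steps $s$, $s+1$ (Theorem 3.6).
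- For $D=I_n$, no choice of the step and of admissible $a$, $\delta$ improves the order $1+\kappa(A)/m$ (Theorem 4.2). Neither of the last two results extends to a single step (Proposition 4.1).

The idea of looking at several steps comes from the convergence theory of the Lanczos method. Greenbaum, Druskin and Knizhnerman [11] proved that two consecutive tridiagonal matrices cannot both be too close to singular; see also [12]. Chen and Meurant [3] compared the best Galerkin residual so far with the minimal residual.

Section 2 recalls the class and the estimate of [5]. Section 3 contains the upper bounds, Section 4 the problems which give the lower bounds, and Section 5 some final comments.

Throughout, arithmetic is exact and $\|\cdot\|$ is the Euclidean norm. We write $\kappa(C)=\|C\|\|C^{-1}\|$, and $\kappa_\Lambda(C)$ for the ratio between the largest and the smallest modulus of the eigenvalues of $C$. Thus $\kappa_\Lambda(C)\le\kappa(C)$. The symbols $\oplus$, $e_j$ and $\succ$ denote a direct sum, a coordinate vector and the positive definite order. Finally, $L=\|A\|$ and $\ell=1/\|A^{-1}\|$.

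## 2 The class of preconditioners

Consider the system

$$Ax=b,\tag{2.1}$$

with $A\in\mathbb R^{n\times n}$ symmetric and nonsingular, and $b\ne0$.

**Assumption 2.1** *Let $2\le h\le n-1$. The vectors $u_1,\dots,u_{h+1}$ are orthonormal and, with $R_j=(u_1\cdots u_j)$,*

$$AR_h=R_hT_h+\rho_{h+1}u_{h+1}e_h^T,\tag{2.2}$$

*where $T_h$ is symmetric and nonsingular.*

Let $|T_h|=(T_h^2)^{1/2}$ have the eigenvalues $0<\mu_1\le\dots\le\mu_h$. Complete $R_h$ to an orthogonal matrix $(R_h\mid U_h)$, where the first column of $U_h$ is $u_{h+1}$. In the form [5, (3.15)], the preconditioners are

$$M_h^\sharp(a,\delta,D)=NW^{-1}N^T,\qquad N=(R_h\mid DU_h),\qquad W=\begin{pmatrix}\delta^2|T_h|&ae_h\\ae_h^T&1\end{pmatrix}\oplus I_{n-h-1}.\tag{2.3}$$

We call the parameters *admissible* if $\delta\ne0$, $N$ is nonsingular and

$$\Delta=1-\frac{a^2}{\delta^2}e_h^T|T_h|^{-1}e_h>0.$$

These are the parameters for which (2.3) is positive definite. The result we improve is the following.

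**Theorem 2.1** ([5, Proposition 3.2]) *Let Assumption 2.1 hold, with $\mu_1<\mu_h$, and let $(a,\delta,D)$ be admissible. Let $\lambda_-<\lambda_+$ be the roots of $\lambda^2-\gamma_h\lambda+\sigma_h$, where*

$$\gamma_h=1+\delta^2[\operatorname{tr}|T_h|-(h-1)\mu_1],\qquad\sigma_h=\delta^2\Delta\det|T_h|/\mu_h^{h-1}.$$

*Then*

$$\kappa(M_h^\sharp(a,\delta,D)A)\le\xi_h\,\kappa(N)^2\kappa(A),\qquad\xi_h=\frac{\max\{1,\lambda_+\}}{\min\{1,\lambda_-\}}.$$

**Remark 2.1** Since $\gamma_h\ge1+\delta^2\mu_h$, we have $\lambda_+^2\ge\gamma_h^2/4\ge\delta^2\mu_h$. Therefore, for all admissible parameters,

$$\xi_h\ge\frac{\lambda_+^2}{\sigma_h}\ge\prod_{i=1}^h\frac{\mu_h}{\mu_i}\ge\frac{\mu_h}{\mu_1}.\tag{2.4}$$

To compare different steps, we need them to belong to one Lanczos run.

**Assumption 2.2** *The vectors $u_1=b/\|b\|,u_2,\dots,u_{t+1}$ are orthonormal, and*

$$Au_j=\rho_ju_{j-1}+\alpha_ju_j+\rho_{j+1}u_{j+1},\qquad j=1,\dots,t,$$

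*with $\rho_1=0$ and $\rho_2,\dots,\rho_{t+1}>0$.*

Then (2.2) holds for all $h\le t$, with $T_h$ tridiagonal but possibly singular. We call the step $h$ *regular* if $T_h$ is nonsingular.

## 3 On the condition number of the preconditioned matrix

Let $\mathcal K_j=\operatorname{span}\{u_1,\dots,u_j\}$ and $\Pi_j=I_n-R_jR_j^T$. We define

$$L_j=\|A\Pi_j\|,\qquad G_j=\|A^{-1}\Pi_j\|,\qquad\kappa_j(A)=L_jG_j\le\kappa(A).$$

These quantities do not increase with $j$. Norms such as $L_j$ also appear in the analysis of randomized deflation [2].

When $h$ is fixed and Assumption 2.1 holds, we write $R,U,T,u,\rho$ for $R_h,U_h,T_h,u_{h+1},\rho_{h+1}$. The matrix $S=T^{-1}|T|$ is symmetric and orthogonal. We set

$$w=w_h=\rho T^{-1}e_h,\qquad g=g_h=u^TA^{-1}u,\qquad\varepsilon_h=g\|w\|^2.$$

From (2.2) we obtain

$$A^{-1}R=RT^{-1}-A^{-1}uw^T.\tag{3.1}$$

Multiplication by $U^T$ gives the first identity below, and in particular $R^TA^{-1}u=-gw$. Multiplication by $R^T$ then gives the second:

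$$U^TA^{-1}R=-(U^TA^{-1}u)w^T,\qquad R^TA^{-1}R=T^{-1}+gww^T.\tag{3.2}$$

Our first choice of the parameters is

$$\delta_h^2=\|T_h^{-1}e_h\|,\qquad M_h^*=M_h^\sharp(0,\delta_h,I_n).\tag{3.3}$$

With $\theta=1/\delta_h^2\in[\mu_1,\mu_h]$, we have $M_h^*=\theta R|T|^{-1}R^T+\Pi_h$.

Write the unit vector $\hat w=\theta T^{-1}e_h$ as $\cos\phi\,e_h+\sin\phi\,f$, where $f$ is a unit vector orthogonal to $e_h$. Let $O$ be the reflection defined by

$$Oe_h=\hat w,\qquad Of=\sin\phi\,e_h-\cos\phi\,f,\qquad O=I\ \text{ on }\{e_h,f\}^\perp.$$

The symmetric matrix $\tilde T=\theta O$ satisfies

$$\tilde T^2=\theta^2I_h,\qquad\tilde T^{-1}e_h=T^{-1}e_h.\tag{3.4}$$

The next lemma explains the choice (3.3): it reduces the study of $M_h^*A$ to that of a symmetric matrix.

**Lemma 3.1** *Let Assumption 2.1 hold. Then $M_h^*A$ has the same singular values as $\tilde A=A+R(\tilde T-T)R^T$, and*

$$\tilde A^{-1}=A^{-1}+R(\tilde T^{-1}-T^{-1})R^T.\tag{3.5}$$

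**Proof:** We have $R^TA=TR^T+\rho e_hu^T$, and $\tilde TT^{-1}e_h=e_h$ by (3.4). Hence

$$\tilde A=(R\tilde TT^{-1}R^T+\Pi_h)A=(ROSR^T+\Pi_h)M_h^*A.$$

The matrix $ROSR^T+\Pi_h$ is orthogonal, which proves the first claim. Inverting the first equality, we get

$$\tilde A^{-1}=A^{-1}+A^{-1}RT(\tilde T^{-1}-T^{-1})R^T.$$

Here $A^{-1}RT=R-\rho A^{-1}ue_h^T$ and $e_h^T(\tilde T^{-1}-T^{-1})=0$, so (3.5) follows. □

We can now treat a single step.

**Proposition 3.2** *Let Assumption 2.1 hold. Then:*

*a) we have $L_h\le\|M_h^*A\|\le\sqrt2\,L_{h-1}$ and*

$$\max\{G_{h-1},|\varepsilon_h|/2\}\le\|(M_h^*A)^{-1}\|\le\tfrac53G_{h-1}+|\varepsilon_h|;$$

*b) we have*

$$\kappa(M_h^*A)\le\min\left\{\frac{\mu_h}{\mu_1},\ 4+\sqrt2\,\frac{\ell}{\mu_1}\right\}\kappa(A);$$

*c) if $A\succ0$, all the singular values of $M_h^*A$ lie in $[\ell,L]$.*

**Proof:** *a)* We have $R^T\tilde A=\tilde TR^T+\rho e_hu^T$. Since $\|Te_h\|\|T^{-1}e_h\|\ge1$,

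$$\|R^T\tilde A\|^2=\theta^2+\rho^2\le\|Te_h\|^2+\rho^2=\|Au_h\|^2\le L_{h-1}^2.$$

Together with $\Pi_h\tilde A=\Pi_hA$, this gives both bounds on $\|\tilde A\|=\|M_h^*A\|$.

Put $G=G_{h-1}$. By (3.2), (3.4) and (3.5),

$$\tilde A^{-1}\Pi_{h-1}=A^{-1}\Pi_{h-1},\qquad H:=R^T\tilde A^{-1}R=\theta^{-1}O+\varepsilon_h\hat w\hat w^T.\tag{3.6}$$

The matrix $H$ equals $\theta^{-1}I$ on $\{e_h,f\}^\perp$. On the invariant plane spanned by $e_h$ and $f$ its trace is $\varepsilon_h$, that is,

$$e_h^THe_h+f^THf=\varepsilon_h.\tag{3.7}$$

The two lower bounds on $\|\tilde A^{-1}\|$ follow from (3.6) and (3.7).

By (3.6) we have $|e_h^THe_h|\le G$, so that $|f^THf|\le G+|\varepsilon_h|$. By (3.2), also

$$\theta^{-1}=\|T^{-1}e_h\|\le\|A^{-1}u_h\|+|\varepsilon_h|\le G+|\varepsilon_h|.$$

Therefore $|y^T\tilde A^{-1}y|\le(G+|\varepsilon_h|)\|y\|^2$ for all $y\in\mathcal K_{h-1}$.

Now split a unit vector as $v=y+y'$, with $y\in\mathcal K_{h-1}$ and $y'=\Pi_{h-1}v$. Let $\chi=\|y'\|^2$. By (3.6),

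$$|v^T\tilde A^{-1}v|=|y^T\tilde A^{-1}y+(2y+y')^TA^{-1}y'|\le(G+|\varepsilon_h|)(1-\chi)+G\sqrt{\chi(4-3\chi)}.$$

Since $(\chi+\frac23)^2-\chi(4-3\chi)=(2\chi-\frac23)^2\ge0$, the right-hand side is at most $\frac53G+|\varepsilon_h|$.

*b)* Since $\mu_1\le\theta\le\mu_h$, we have $\kappa(M_h^*)=\mu_h/\mu_1$, which gives the first bound. By (3.2), $|\varepsilon_h|\le1/\ell+1/\mu_1$. The second bound then follows from *a)*, as $8\sqrt2/3<4$.

*c)* Here $\ell I\preceq T\preceq LI$ and $\ell\le\theta\le L$. We show that $\tilde A-\lambda I$ is nonsingular when $|\lambda|<\ell$ or $|\lambda|>L$. For such $\lambda$, both $T-\lambda I$ and $\tilde T-\lambda I$ are nonsingular. In the basis $(R\mid U)$, the Schur complement of $T-\lambda I$ in $A-\lambda I$ is

$$Z=U^TAU-\lambda I-\rho^2\Phi\,e_1e_1^T,\qquad\Phi=e_h^T(T-\lambda I)^{-1}e_h.$$

Define $\tilde Z$ and $\tilde\Phi$ in the same way from $\tilde T$. It suffices to prove that $\tilde Z$ is definite.

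We use the remainder argument of Gauss–Radau quadrature (see [8]). Let $\psi(\omega)=(\omega-\theta)^2(\omega+\theta)$. For some polynomial $\pi$ of degree at most two,

$$\frac{\omega^2}{\omega-\lambda}=\pi(\omega)+\frac{\lambda^2}{\psi(\lambda)}\,\frac{\psi(\omega)}{\omega-\lambda}.$$

Let $y=T^{-1}e_h$. By (3.4), $y^TT^iy=y^T\tilde T^iy$ for $i=0,1,2$, and $\psi(\tilde T)=0$. Hence

$$\Phi-\tilde\Phi=\frac{\lambda^2}{\psi(\lambda)}\,y^T\psi(T)(T-\lambda I)^{-1}y,\qquad\psi(T)\succeq0.$$

There are three cases.

1. If $|\lambda|<\ell$, then $\Phi\ge\tilde\Phi$, and $\tilde Z\succeq Z\succ0$.
2. If $\lambda>L$, then $\Phi\le\tilde\Phi$, and $\tilde Z\preceq Z\prec0$.
3. If $\lambda<-L$, then $e_h^T\tilde Te_h=\theta^2e_h^TT^{-1}e_h\ge\theta^2/|\lambda|$. Thus
$$\tilde\Phi=\frac{|\lambda|-e_h^T\tilde Te_h}{\lambda^2-\theta^2}\le\frac1{|\lambda|},$$
and $\tilde Z\succ0$ because $|\rho|\le L<|\lambda|$. □

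By (2.4), the factor in *b)* never exceeds $\xi_h$. It is smaller than 6 whenever $T_h$ has no eigenvalue in $(-\ell,\ell)$. Any bound for $M_h^*$ carries over to the rest of the class, as follows.

**Corollary 3.3** *Let Assumption 2.1 hold and let $(a,\delta,D)$ be admissible. Put $d=\delta^2/\delta_h^2$ and $\hat N=(R_h\mid(M_h^*)^{-1}DU_h)$. Then*

$$\kappa(M_h^\sharp(a,\delta,D)A)\le\big(\max\{1,d\}+|a|\big)\left(\frac1d+\frac{1+a^2/d^2}{\Delta}\right)\kappa(N)\,\kappa(\hat N)\,\kappa(M_h^*A).$$

*If $R_h^TDU_h=0$, then $\hat N=N$.*

**Proof:** Let $W_*=\delta_h^2|T|\oplus I_{n-h}$ and $F=W_*^{-1}W$. Then $N=M_h^*\hat NW_*$, so that $M_h^\sharp(a,\delta,D)=NF^{-1}\hat N^TM_h^*$. The matrix $F$ is the identity outside its leading block of order $h+1$. With the unit vector $y=S\hat w$, this block and its inverse are

$$\begin{pmatrix}dI_h&ay\\ae_h^T&1\end{pmatrix},\qquad\begin{pmatrix}d^{-1}I_h&0\\0&0\end{pmatrix}+\frac1\Delta\begin{pmatrix}-ay/d\\1\end{pmatrix}\begin{pmatrix}-ae_h/d\\1\end{pmatrix}^T.$$

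Hence the first two factors in the statement bound $\|F\|$ and $\|F^{-1}\|$. The last claim holds because $M_h^*\Pi_h=\Pi_h$. □

By Proposition 3.2 *a)*, it remains to find a step at which the scalar $\varepsilon_h$ is small. Under Assumption 2.2, define

$$p_1=1,\qquad\rho_jp_{j-1}+\alpha_jp_j+\rho_{j+1}p_{j+1}=0\quad(1\le j\le t),\qquad P_j=(p_1^2+\dots+p_j^2)^{1/2}.$$

Let $c=u_1^TA^{-1}u_1$, and let $c_j=e_1^TT_j^{-1}e_1$ at regular steps. Let $r_j$ be the MINRES residual [14], so that $\|r_j\|=\min_{y\in\mathcal K_j}\|b-Ay\|$ and $r_0=b$.

Items *a)* and *b)* below are standard (see [3, Section 2]). Item *d)* rests on the classical rank-one structure of the inverse of a tridiagonal matrix [13].

**Lemma 3.4** *Let Assumption 2.2 hold. Then:*

*a) $\|r_j\|=\|b\|/P_{j+1}$ for $0\le j\le t$;*

*b) a step $j\le t$ is regular if and only if $p_{j+1}\ne0$, and then $w_j=-(p_1,\dots,p_j)^T/p_{j+1}$;*

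*c) $\ell^2P_j^2\le\rho_{j+1}^2(p_j^2+p_{j+1}^2)$ for $1\le j\le t$;*

*d) $\varepsilon_j=P_j^2(c-c_j)$ at regular steps and, for $1\le k\le t$,*

$$\sum_{k\le j\le t,\ j\text{ regular}}p_{j+1}^2(c-c_j)^2\le\frac{G_k^2}{P_{k+1}^2}.$$

**Proof:** Let $z_j=\sum_{i\le j}p_iu_i$. By the recurrence, $z_{j+1}$ is orthogonal to $A\mathcal K_j$. Counting dimensions, $A\mathcal K_j$ is the orthogonal complement of $z_{j+1}$ in $\mathcal K_{j+1}$. Thus $r_j$ is the projection of $b$ on $z_{j+1}$, which gives *a)*.

The recurrence also gives $T_j(p_1,\dots,p_j)^T=-\rho_{j+1}p_{j+1}e_j$. A null vector of $T_j$ satisfies the first $j-1$ equations of the recurrence, so it is a multiple of $(p_1,\dots,p_j)^T$. This proves *b)*. Moreover, (2.2) yields $Az_j=\rho_{j+1}(p_ju_{j+1}-p_{j+1}u_j)$, and *c)* follows from $\|Az_j\|\ge\ell P_j$.

Let $\bar x=A^{-1}u_1$. The vector $u_i-p_iu_1\in\mathcal K_i$ is orthogonal to $z_i$, so it lies in $A\mathcal K_{i-1}$. Hence

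$$A^{-1}u_i-p_i\bar x\in\mathcal K_{i-1},\qquad1\le i\le t+1.\tag{3.8}$$

In particular $g_j=p_{j+1}u_{j+1}^T\bar x$. At a regular step, *b)* and the $(1,1)$ entry of the second identity in (3.2) give $c-c_j=g_j/p_{j+1}^2$. Therefore

$$\varepsilon_j=P_j^2(c-c_j),\qquad u_{j+1}^T\bar x=p_{j+1}(c-c_j).$$

The sum in *d)* is thus at most $\|\Pi_k\bar x\|^2$. Finally, (3.8) gives $\Pi_kA^{-1}z_{k+1}=P_{k+1}^2\Pi_k\bar x$, so that $P_{k+1}\|\Pi_k\bar x\|\le G_k$. □

The number $c$ is unknown. However, by *d)*, a weighted median of the $c_j$ must be close to it. Given $2\le s<t$, we use the following rule.

> **Selection of the step.**
> 1. Let $k$ be the smallest index in $\{s,\dots,t\}$ such that $P_{k+1}^2\ge P_{t+1}^2/2$.
> 2. Give each regular step $j\in\{k,\dots,t\}$ the weight $p_{j+1}^2$, and let $\Omega$ be the total weight.
> 3. Sort these steps by increasing $c_j$. Return the first step $h$ at which the cumulative weight reaches $\Omega/2$.

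The rule and the choice (3.3) use only the Lanczos coefficients. They need no further product with $A$ and no estimate of its spectrum. We can now prove the main result.

**Theorem 3.5** *Let Assumption 2.2 hold and let $2\le s<t$. Put $m=t-s+1$ and $\tau=\|r_t\|/\|r_{s-1}\|$. Then $\tau<1$, the rule returns a regular step $h\in\{s,\dots,t\}$, and*

$$\kappa\big(M_h^\sharp(0,\delta_h,I_n)A\big)\ \le\ \frac{7}{\sqrt{1-\tau^2}}\,\kappa_{s-1}(A)\ \le\ 7\left[1+\frac{\kappa(A)}{m-1}\right]\kappa_{s-1}(A).\tag{3.9}$$

**Proof:** By Lemma 3.4 *a)*, $\tau=P_s/P_{t+1}$. By *c)*, $p_{s+1}$ and $p_{s+2}$ are not both zero, so $\tau<1$.

By *b)*, $\Omega=P_{t+1}^2-P_k^2$. If $k=s$, then $\Omega=(1-\tau^2)P_{t+1}^2$. If $k>s$, the minimality of $k$ gives $\Omega>P_{t+1}^2/2$. In both cases

$$\Omega\ge\tfrac12(1-\tau^2)P_{t+1}^2>0,\tag{3.10}$$

so $h$ is well defined.

Each of the sets $\{j:c_j\le c_h\}$ and $\{j:c_j\ge c_h\}$ has weight at least $\Omega/2$. On one of them $|c-c_j|\ge|c-c_h|$. By Lemma 3.4 *d)*,

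$$\frac\Omega2(c-c_h)^2\le\frac{G_k^2}{P_{k+1}^2}\le\frac{2G_k^2}{P_{t+1}^2}.$$

Using (3.10) and $P_h\le P_{t+1}$, we obtain

$$|\varepsilon_h|=P_h^2|c-c_h|\le\frac{2\sqrt2\,G_k}{\sqrt{1-\tau^2}}.\tag{3.11}$$

Since $h\ge k\ge s$, Proposition 3.2 *a)* gives

$$\kappa(M_h^*A)\le\left(\frac{5\sqrt2}3+\frac4{\sqrt{1-\tau^2}}\right)L_{s-1}G_{s-1},$$

which implies the first inequality in (3.9).

For the second one, let $\kappa=\kappa(A)$. We have $\kappa>1$, since otherwise $A^2$ would be a multiple of $I_n$ and $u_3$ could not be generated. Let $j=\lfloor m/2\rfloor$, let $C_j$ be the Chebyshev polynomial of degree $j$, and put

$$\pi(\lambda)=C_j\!\left(\frac{L^2+\ell^2-2\lambda^2}{L^2-\ell^2}\right)\Big/\,C_j\!\left(\frac{L^2+\ell^2}{L^2-\ell^2}\right).$$

Since $\pi(0)=1$ and $\deg\pi\le m$, the minimality of $r_t$ gives $\|r_t\|\le\|\pi(A)r_{s-1}\|$. Using $\ln\frac{\kappa+1}{\kappa-1}\ge2/\kappa$ and $2j\ge m-1$, we get

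$$\frac1\tau\ge\cosh\left(j\ln\frac{\kappa+1}{\kappa-1}\right)\ge\cosh\frac{m-1}\kappa.$$

Hence $(1-\tau^2)^{-1/2}\le\coth\frac{m-1}\kappa\le1+\frac\kappa{m-1}$. □

**Remark 3.1** Let $M$ be any symmetric nonsingular matrix with $M\Pi_{s-1}=\omega\Pi_{s-1}$ for a scalar $\omega$. Then $\|MA\|\ge|\omega|L_{s-1}$ and $\|A^{-1}M^{-1}\|\ge G_{s-1}/|\omega|$, so $\kappa(MA)\ge\kappa_{s-1}(A)$. Thus, for $\tau\le1/2$, the selected preconditioner is within a factor 9 of every such $M$, even one built with full knowledge of $A$.

**Remark 3.2** Unlike Theorem 2.1, the bound (3.9) can certify a gain. Let $(\lambda_i,v_i)$, $i\in\mathcal I$, be orthonormal eigenpairs of $A$, and let the other eigenvalues have moduli in $[\ell',L']$. Expansion in eigenvectors gives

$$L_j^2\le L'^2+\sum_{i\in\mathcal I}\lambda_i^2\|\Pi_jv_i\|^2,\qquad G_j^2\le\ell'^{-2}+\sum_{i\in\mathcal I}\lambda_i^{-2}\|\Pi_jv_i\|^2.$$

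Suppose that for $j=s-1$ the two sums are at most $L'^2$ and $\ell'^{-2}$, respectively, and that $\tau\le1/2$. Then $\kappa(M_h^*A)\le18L'/\ell'$, however large $\kappa(A)$ is.

**Remark 3.3** By (3.2) and (3.11), the selected step also satisfies

$$\ell\,\|T_h^{-1}\|\le1+2\sqrt2\left[1+\frac{\kappa(A)}{m-1}\right].$$

For $m=2$, this keeps the Ritz values at a distance of order at least $\ell^2/L$ from zero, as in [11]. The guaranteed distance grows linearly with $m$, up to the order $\ell$.

We finally consider the eigenvalue ratio $\kappa_\Lambda$, which enters the usual convergence bound for preconditioned MINRES. Put

$$\eta_j=\rho_{j+1}^2\,e_j^T|T_j|^{-1}e_j$$

at regular steps, and $\eta_j=+\infty$ at the others.

**Theorem 3.6** *Let Assumption 2.2 hold with $t=s+1$ and $s\ge2$. Let $h\in\{s,s+1\}$ minimize $\eta_h$, and put*

$$\beta=(\rho_{s+1}^2+\alpha_{s+1}^2+\rho_{s+2}^2)^{1/2},\qquad\delta^2=\frac{\max\{\beta,\eta_h\}}{\beta^2}.$$

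*Then $h$ is regular, and every eigenvalue $\lambda$ of $M_h^\sharp(0,\delta,I_n)A$ satisfies $\ell/(2+\sqrt2)\le|\lambda|\le2L$. In particular,*

$$\kappa_\Lambda\big(M_h^\sharp(0,\delta,I_n)A\big)\le(4+2\sqrt2)\,\kappa(A)<7\kappa(A).$$

**Proof:** By Lemma 3.4 *b)* and *c)*, one of the two steps is regular, so $\eta=\eta_h$ is finite. At a regular step, $\eta_j\le\rho_{j+1}\|w_j\|=\rho_{j+1}P_j/|p_{j+1}|$. Hence

$$\eta\,|p_{j+1}|\le\rho_{j+1}P_{s+1},\qquad j=s,s+1,$$

the inequality being trivial if $j$ is not regular. Lemma 3.4 *c)* with $j=s+1$ now gives

$$\eta^2\ell^2\le\rho_{s+2}^2(\rho_{s+1}^2+\rho_{s+2}^2)\le\beta^4.$$

Since $\beta=\|Au_{s+1}\|\in[\ell,L]$, we conclude that $1/\beta\le\delta^2\le1/\ell$.

Take $\delta>0$ and let $M=M_h^\sharp(0,\delta,I_n)$. The matrix $MA$ is similar to $\hat A=M^{1/2}AM^{1/2}$. Put $y=\rho|T|^{-1/2}e_h$ and $v=U^TA^{-1}u$, so that $\|y\|^2=\eta$ and $|T|^{1/2}w=Sy$. In the basis $(R\mid U)$, relations (2.2) and (3.2) give

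$$\hat A=\begin{pmatrix}\delta^{-2}S&\delta^{-1}ye_1^T\\\delta^{-1}e_1y^T&U^TAU\end{pmatrix},\qquad\hat A^{-1}=\begin{pmatrix}\delta^2(S+gSyy^TS)&-\delta Syv^T\\-\delta vy^TS&U^TA^{-1}U\end{pmatrix}.$$

Since $\delta^{-2}\le\beta$ and $\sqrt\eta/\delta\le\beta$, each block of $\hat A$ has norm at most $L$. Thus $\|\hat A\|\le2L$.

We claim that

$$\delta\sqrt\eta\,\|v\|\le1/\ell,\qquad\delta^2\eta\,|g|\le2/\ell.\tag{3.12}$$

If $\eta\le\beta$, then $\delta^2\eta\le1$, and (3.12) follows from $|g|\le\|v\|\le1/\ell$.

If $\eta>\beta$, then $\delta\sqrt\eta=\eta/\beta\le\eta/\rho=e_h^TSw\le\|w\|$. By (3.2), $\|w\|\|v\|=\|U^TA^{-1}R\|\le1/\ell$, which gives the first inequality. Again by (3.2),

$$|g|\frac{\eta^2}{\rho^2}=\big|e_h^TS(R^TA^{-1}R-T^{-1})Se_h\big|\le\frac1\ell+\frac\eta{\rho^2}.$$

Multiplying by $\rho^2/\beta^2\le1$, we get $\delta^2\eta|g|\le1/\ell+\delta^2\le2/\ell$. This proves (3.12).

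Bounding $\hat A^{-1}$ by the matrix of the norms of its blocks, we obtain

$$\|\hat A^{-1}\|\le\frac1\ell\left\|\begin{pmatrix}3&1\\1&1\end{pmatrix}\right\|=\frac{2+\sqrt2}\ell.$$

□

## 4 Worst-case test problems

We test the estimates of Section 3 analytically, on two families of problems. In both, $A$ is tridiagonal and $b=e_1$, so that $u_j=e_j$ as long as the off-diagonal entries are positive. The first family shows that some freedom in the choice of the step is necessary.

**Proposition 4.1** *Let $3\le h\le n-3$ and $K>0$. There is an indefinite system (2.1) with $\kappa(A)\le2$, satisfying Assumption 2.2 with $t=h$ regular, such that for all admissible parameters*

$$\kappa(M_h^\sharp(a,\delta,D)A)\ge K,\qquad\kappa_\Lambda(M_h^\sharp(a,\delta,I_n)A)\ge K.$$

**Proof:** Let $M=M_h^\sharp(a,\delta,D)$. From $N^TM^{-1}N=W$ we get $R^TM^{-1}R=\delta^2|T|$. Hence

$$\kappa(MA)\ge\frac{\kappa(M)}{\kappa(A)}\ge\frac{\mu_h}{\mu_1\kappa(A)}.\tag{4.1}$$

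Now let $D=I_n$ and $\hat A=M^{1/2}AM^{1/2}$. With $y=R|T|^{-1}e_h$,

$$\|\hat A\|\ge\frac{|y^TAu|}{(y^TM^{-1}y)^{1/2}(u^TM^{-1}u)^{1/2}}=\frac{\sqrt{\eta_h}}{|\delta|}.$$

Choose $f\ne0$ orthogonal to $e_h$ and $Se_h$. Then $ARf=RTf=\delta^{-2}M^{-1}RSf$, and the same holds with $Sf$ in place of $f$. Thus $(MA)^2Rf=\delta^{-4}Rf$, and $\hat A$ has an eigenvalue of modulus $\delta^{-2}$.

Next choose $v\ne0$ orthogonal to $\mathcal K_{h+1}$ and to $Au$. Both $v$ and $Av$ are orthogonal to $\mathcal K_{h+1}$, so $\hat Av=Av$. Thus $\hat A$ has an eigenvalue of modulus at most $L$. The smallest modulus is therefore at most $\min\{\delta^{-2},L\}\le\sqrt L/|\delta|$, and

$$\kappa_\Lambda(MA)\ge\sqrt{\eta_h/L}.\tag{4.2}$$

To define $A$, start from

$$I_{h-1}\oplus\begin{pmatrix}\nu&1\\1&0\end{pmatrix}\oplus I_{n-h-1}$$

and put $\nu^2$ in the positions $(j,j+1)$ and $(j+1,j)$, for $j<h$. For small $\nu>0$, the matrix $A$ is indefinite, $T_h\succ0$ and $\eta_h\ge1/\nu$. As $\nu\to0$, we have $L\to1$, $\kappa(A)\to1$, $\mu_h\to1$ and $\mu_1\to0$. The claim follows from (4.1) and (4.2). □

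The second family shows that the order in (3.9) is optimal for $D=I_n$.

**Theorem 4.2** *Let $s\ge3$, $m\ge2$, $t=s+m-1$ and $K>1$. For every sufficiently large $n$ there is an indefinite system (2.1) with $\kappa(A)=K$, satisfying Assumption 2.2, with the following property. Every step $h\in\{s,\dots,t\}$ is regular and, for all admissible $a$ and $\delta$,*

$$\kappa(M_h^\sharp(a,\delta,I_n)A)\ge\max\left\{1,\frac{\kappa(A)}{200\,m}\right\}\kappa(A).\tag{4.3}$$

**Proof:** We take $A=A_1\oplus\operatorname{diag}(-3/K,3,\dots,3)$. Here $A_1$ is tridiagonal of order at least $t+1$, with positive off-diagonal entries and with eigenvalues of modulus in $[3/K,3]$. Then $A$ is indefinite and $\kappa(A)=K$.

The matrix $M=M_h^\sharp(a,\delta,I_n)$ is the identity on the second block, so $\kappa(MA)\ge K$. If $K\le200m$, any such $A_1\succ0$ gives (4.3). From now on, let $K>200m$.

We first derive a bound which does not involve $a$ and $\delta$. Suppose that $h$ is regular and that

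$$Au_h=u_{h-1}+u_{h+1},\qquad Au_{h+1}=u_h+u_{h+2}.\tag{4.4}$$

Block inversion of $W$ gives $R^TMu_h=|T|^{-1}e_h/(\delta^2\Delta)$. Since $R^TMu_{h+2}=0$ and $0<\Delta\le1$,

$$\|MA\|\ge\|R^TMAu_{h+1}\|\ge\delta^{-2}\|T^{-1}e_h\|.$$

On the other hand, $M^{-1}u_{h-1}=\delta^2RTSe_{h-1}$. By (3.1) with $\rho=1$,

$$A^{-1}M^{-1}u_{h-1}=\delta^2\big[RSe_{h-1}-(e_h^TSe_{h-1})A^{-1}u_{h+1}\big].$$

By (4.4) we have $Te_h=e_{h-1}$, so $e_h^TSe_{h-1}=e_h^T|T|e_h\ge\|Te_h\|^2/\|T\|\ge1/3$. Therefore

$$\kappa(MA)\ge\|T_h^{-1}e_h\|\left(\tfrac13\|A^{-1}u_{h+1}\|-1\right).\tag{4.5}$$

We now construct $A_1$ for $s=3$. Let $q$ be the even number in $\{m+3,m+4\}$, and let $\nu=6\sqrt q/K$. Then $q\le3m$ and $\nu<1/25$. Let $J$ be the symmetric tridiagonal matrix of order $q+1$ with

$$\text{diagonal }(\nu^2/2,\,1,\,0,\dots,0,\,1),\qquad\text{off-diagonal }(\nu,\,1,\dots,1).$$

Its row sums give $\|J\|\le2+\nu<3$. Consider the vectors

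$$p=\left(1,-\tfrac\nu2,-\tfrac\nu2,\tfrac\nu2,\tfrac\nu2,\dots\right)^T,\qquad\bar x=\tfrac1\nu(0,1,-1,-1,1,\dots)^T,$$

in which, for $3\le j\le q$, the entry $j+1$ is the opposite of the entry $j-1$. Since $q$ is even, direct multiplication gives $Jp=\pm\nu e_{q+1}$ and $J\bar x=e_1$. A null vector of $J$ would be a multiple of $p$, so $J$ is nonsingular.

By (3.8), applied to $J$, we have $(J^{-1})_{ij}=p_i\bar x_j$ for $i\le j$. Thus the $(1,1)$ entry of $J^{-1}$ is zero, the other entries of its first row and column have modulus $1/\nu$, and all the remaining ones have modulus $1/2$. Hence

$$\|J^{-1}\|\le\frac{\sqrt q}\nu+\frac q2=\frac K6+\frac q2<\frac K3,$$

and we may take $A_1=J$.

For $3\le h\le m+2$, relation (4.4) holds because $h+1\le q$. By Lemma 3.4 *b)*, the step $h$ is regular and $\|T_h^{-1}e_h\|\ge2/\nu$. Moreover $\|J^{-1}e_{h+1}\|\ge1/\nu$. The right-hand side of (4.5) is therefore at least

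$$\frac2{\nu^2}\left(\frac13-\frac1{25}\right)\ge\frac{44}{75}\cdot\frac{K^2}{108\,m}>\frac{K^2}{200\,m}.\tag{4.6}$$

For $s>3$, obtain $A_1$ from $I_{s-3}\oplus J$ by replacing the $s-3$ zero entries of its superdiagonal, and those of its subdiagonal, with $\nu'>0$. Relation (4.4) holds for $s\le h\le t$. At $\nu'=0$ the leading blocks $T_s,\dots,T_t$ are nonsingular, $\|A_1\|<3$ and $\|A_1^{-1}\|<K/3$. By (4.6), the right-hand side of (4.5) also exceeds $K^2/(200m)$ there. These finitely many conditions do not involve $a$ and $\delta$, and by continuity they persist for small $\nu'>0$. □

**Remark 4.1** Take $m=2$ in Theorem 4.2. At both steps, every admissible preconditioner with $D=I_n$ gives $\kappa(M_h^\sharp A)\ge\kappa(A)^2/400$. By Theorem 3.6, one of them gives $\kappa_\Lambda(M_h^\sharp A)<7\kappa(A)$. Hence the quantity estimated in [5] and the one measured in its experiments may differ by a factor of order $\kappa(A)$.

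## 5 Conclusions

For $D=I_n$ we have determined, up to absolute constants, the best worst-case factor in the estimate of Fasano and Roma, when the step may be chosen among $m$ consecutive Lanczos steps. No finite factor depending only on $\kappa(A)$ exists for $m=1$, while for $m\ge2$ the order is $1+\kappa(A)/m$. The factor is an absolute constant when MINRES halves the residual along these steps. For the eigenvalue ratio, two consecutive steps always give an absolute constant. All our choices have $a=0$, so they retain the clustering of $h-2$ singular values stated in [5, Theorem 2.1].

We have not optimized the constants or considered rounding errors. The optimal order for $m\ge2$ also remains open when $D$ is a nontrivial matrix computed from the Lanczos data, since Theorem 4.2 does not cover that case.
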